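\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Sink}{\mathcal{S}_{\epsilon}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}

\begin{document}

\title{An Elementary Proof of Strong Duality for Sinkhorn Distributionally Robust Hypothesis Testing}
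\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the strong duality theorem of Zhang, Liu, and Wang for Sinkhorn distributionally robust hypothesis testing (SDRHT). The proof covers the constrained and the penalized problem, including the existence of least-favorable distributions. The original argument establishes weak compactness of the ambiguity sets and uniform integrability of the losses, and then invokes a lopsided minimax theorem. We need none of these steps. Each penalized risk has an explicit Gibbs maximizer, and Pinsker's inequality forces these maximizers to form a Cauchy sequence in $L^1$ along a minimizing sequence. Their limit is least favorable. The same argument handles hard constraints once the risk is given a multiplier of its own. Continuity of the detectors, lower semicontinuity of the cost, and the properness assumption can all be dropped.
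\end{abstract}

\section{Introduction}

A hypothesis test must often be designed from samples, with the two underlying distributions known only approximately. Robust testing, which goes back to Huber~\cite{huber}, replaces each distribution by an ambiguity set and judges a detector by its worst risk over these sets. The basic structural question is whether some pair of distributions is least favorable, so that testing between these two alone is as hard as the robust problem.

Distributionally robust optimization (DRO) supplies ambiguity sets built directly from data. Wasserstein balls were used for testing by Gao et al.~\cite{gao}, and their entropic counterparts, the Sinkhorn balls of~\cite{sdro}, by Wang and Xie~\cite{wangxie}. For the constrained problem over all detectors, \cite[Proposition~1]{wangxie} exchanges the infimum and the supremum. That proof combines the pointwise form of the optimal detector, infinite-dimensional conic duality, and the duality theorem of~\cite{sdro}.

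The closest work is that of Zhang, Liu, and Wang~\cite{zlw}. Their Theorem~1, on which their generative method rests, treats a convex class of detectors, covers both hard constraints and penalties, and shows that the dual maximum is attained. They prove that Sinkhorn balls are weakly compact, starting from the compactness of Kullback--Leibler (KL) balls. They then derive uniform integrability of the losses, and from it weak upper semicontinuity of the risk. The penalized problem takes a further argument about level sets. The interchange itself is imported from the lopsided minimax theorem~\cite[Theorem~5.15]{kuhn} and its counterpart for optimal transport in~\cite{shafiee}. Weak compactness of Sinkhorn balls is also proved in~\cite{cescon}. Appealing instead to the theorems of Fan~\cite{fan} or Sion~\cite{sion} would still leave compactness and weak semicontinuity to be checked.

In this work, we construct the least-favorable distributions directly. Our contributions are the following.
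\begin{itemize}
\item \textbf{Elementary Proof:} We prove both parts of \cite[Theorem~1]{zlw} with no minimax theorem, separation theorem, or compactness argument. The tools are Pinsker's inequality, Fatou's lemma, and the completeness of $L^1$.
\item \textbf{Unified Treatment:} We put a multiplier on the risk as well as on each constraint, and keep all three at least one. The constrained problem then falls under the same lemma as the penalized one. Neither strict feasibility nor an optimal multiplier is required.
\item \textbf{Weaker Assumptions:} The detectors and the transport cost need only be measurable, and no properness condition is imposed.
\end{itemize}

Two of the ingredients are classical. The Gibbs variational formula already underlies Sinkhorn DRO~\cite{sdro}. Obtaining an extremal distribution as the limit of a sequence that Pinsker's inequality makes Cauchy is a device from information theory, used by Kemperman~\cite{kemperman} for channel capacity and by Csisz\'ar~\cite{csiszar} and Tops{\o}e~\cite{topsoe} for information projections. What we add is an arrangement in which this device yields the interchange, attainment, and feasibility together.

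Section~\ref{sec-model} states the theorem and rewrites the problems in terms of densities. Section~\ref{sec-argument} presents the lemma behind the proof, and Section~\ref{sec-conclusion} closes with some remarks. Complete proofs are in Appendix~\ref{app-proofs}.

\medskip
\noindent\textbf{Notations.} We set $\bK=\{0,1\}$. The Borel probability measures on $\Omega$ form the set $\mathcal{P}(\Omega)$, and $\Gamma(\bP,\bQ)$ is the set of couplings of $\bP$ and $\bQ$. For probability densities $q,g$ with respect to a measure $\mu$, let $\KL(q\|g)=\int q\log(q/g)\,\diff\mu$, with $0\log0=0$. Pinsker's inequality~\cite[Lemma~2.5]{tsybakov} states that $\KL(q\|g)\ge\frac12\|q-g\|_{L^1(\mu)}^2$. An objective from which an infinite penalty is subtracted equals $-\infty$.

\section{Sinkhorn Distributionally Robust Hypothesis Testing}\label{sec-model}

This section recalls the model of~\cite{zlw}, states the duality theorem, and passes from distributions to densities.

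Fix a closed set $\Omega\subseteq\bR^d$, a reference measure $\nu$ on $\Omega$, a transport cost $c$, and $\epsilon>0$. For $k\in\bK$, let $\hP_k$ be the empirical distribution of the $n_k$ samples observed under hypothesis $H_k$. A detector is a measurable function $\phi:\Omega\to\bR$ that decides for $H_0$ where $\phi\ge0$. Let $\cF$ be a nonempty convex set of detectors.

\begin{definition}[Surrogate Risk]
Let $\ell:\bR\to[0,\infty]$ be a generating function, that is, convex and non-decreasing with $\ell(0)=1$ and $\ell(-\infty)=0$. The losses and the risk of $\phi$ are
\begin{equation}\tag*{$\Diamond$}
L_k(\phi,z):=\ell\big((-1)^{k+1}\phi(z)\big),\qquad
\Phi(\phi;\bP_0,\bP_1):=\sum_{k\in\bK}\bE_{z\sim\bP_k}[L_k(\phi,z)].
\end{equation}
\end{definition}

\begin{definition}[Sinkhorn Discrepancy]\label{def-sinkhorn}
For $k\in\bK$ and $\bQ\in\mathcal{P}(\Omega)$,
\[
\Sink(\hP_k,\bQ):=\inf_{\gamma\in\Gamma(\hP_k,\bQ)}\int\Big(c+\epsilon\log\frac{\diff\gamma}{\diff(\hP_k\otimes\nu)}\Big)\diff\gamma,
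\]
where the integral is $+\infty$ unless $\gamma\ll\hP_k\otimes\nu$. \hfill$\Diamond$
\end{definition}

Given radii $\rho_k\in\bR$, the ambiguity sets are $\mathbb{B}_k:=\{\bP\in\mathcal{P}(\Omega):\Sink(\hP_k,\bP)\le\rho_k\}$, and the constrained problem is
\begin{equation}\label{eq-hard}\tag{SDRHT}
\inf_{\phi\in\cF}\ \sup_{\bP_0\in\mathbb{B}_0,\,\bP_1\in\mathbb{B}_1}\ \Phi(\phi;\bP_0,\bP_1).
\end{equation}
Given penalty parameters $\lambda_0,\lambda_1>0$, the penalized problem is
\begin{equation}\label{eq-soft}\tag{soft-SDRHT}
\inf_{\phi\in\cF}\ \sup_{\bP_0,\bP_1\in\mathcal{P}(\Omega)}\ \Big\{\Phi(\phi;\bP_0,\bP_1)-\sum_{k\in\bK}\lambda_k\Sink(\hP_k,\bP_k)\Big\}.
\end{equation}

\subsection{Strong Duality}

We work under two assumptions.

\begin{assumption}[Transport Cost]\label{as-cost}
For every sample point $x$, the function $c(x,\cdot)$ is measurable, lies in $[0,\infty)$ $\nu$-almost everywhere, and satisfies $0<\int e^{-c(x,z)/\epsilon}\,\diff\nu(z)<\infty$.
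\end{assumption}

In particular, $\nu$ is $\sigma$-finite. Let $\mathcal{K}_{x,\epsilon}$ be the distribution whose $\nu$-density is proportional to $e^{-c(x,\cdot)/\epsilon}$, and put $\bP_k^\epsilon:=\bE_{x\sim\hP_k}[\mathcal{K}_{x,\epsilon}]$.

\begin{assumption}[Loss Function]\label{as-loss}
$\bE_{z\sim\bP_k^\epsilon}[e^{\beta L_k(\phi,z)}]<\infty$ for all $k\in\bK$, $\phi\in\cF$, and $\beta>0$.
\end{assumption}

These are Assumptions~1(I)--(II) and~2(I) of~\cite{zlw}, worded to allow an infinite $\nu$ such as the Lebesgue measure used there. We do not use Assumptions~1(III)--(IV) and~2(II) of that paper, or its restriction to continuous detectors.

\begin{theorem}[Strong Duality; cf.\ {\cite[Theorem~1]{zlw}}]\label{thm-main}
Let Assumptions~\ref{as-cost} and~\ref{as-loss} hold.
\begin{enumerate}
\item\label{thm-hard} If $\mathbb{B}_0$ and $\mathbb{B}_1$ are nonempty, then the value of~\eqref{eq-hard} is finite and equals
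\[
\max_{\bP_0\in\mathbb{B}_0,\,\bP_1\in\mathbb{B}_1}\ \inf_{\phi\in\cF}\ \Phi(\phi;\bP_0,\bP_1).
\]
\item\label{thm-soft} The value of~\eqref{eq-soft} is finite and equals
\[
\max_{\bP_0,\bP_1\in\mathcal{P}(\Omega)}\ \inf_{\phi\in\cF}\ \Big\{\Phi(\phi;\bP_0,\bP_1)-\sum_{k\in\bK}\lambda_k\Sink(\hP_k,\bP_k)\Big\}.
\]
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm-main} in Appendix~\ref{app-main}. Nonemptiness is needed for the maximum in~\ref{thm-hard} to make sense. It is the condition $\bar\rho_k\ge0$ in the proof of~\cite{zlw}, and the boundary case $\bar\rho_k=0$ is included.

Since continuity is not required, a truncation extends the theorem to the class of all detectors.

\begin{corollary}[Unrestricted Detectors]\label{cor-all}
Let Assumption~\ref{as-cost} hold and let $\ell$ be finite-valued. Then both conclusions of Theorem~\ref{thm-main} hold when $\cF$ consists of all detectors.
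\end{corollary}

The proof is in Appendix~\ref{app-cor}. For such $\ell$, this recovers \cite[Proposition~1]{wangxie} and shows that the supremum there is attained.

\subsection{Reformulation via Coupling Densities}

As in~\cite{wangxie}, we optimize over the densities of couplings. Put $\mu_k:=\hP_k\otimes\nu$ and
\[
\cX_k:=\Big\{q_k\in L^1(\mu_k):\ q_k\ge0,\ \int q_k(x,z)\,\diff\nu(z)=1\text{ for every atom $x$ of }\hP_k\Big\}.
\]
The set $\cX:=\cX_0\times\cX_1$ is closed in the Banach space $L^1(\mu_0)\times L^1(\mu_1)$, which we norm by $\|q\|^2:=\|q_0\|_1^2+\|q_1\|_1^2$. Let $\bP^{q_k}$ be the second marginal of the measure $q_k\mu_k$, and write
\[
\Phi(\phi;q):=\Phi(\phi;\bP^{q_0},\bP^{q_1}),\qquad J_k(q_k):=\int q_k\,(c+\epsilon\log q_k)\,\diff\mu_k.
\]
In this notation, Definition~\ref{def-sinkhorn} reads
\begin{equation}\label{eq-SJ}
\Sink(\hP_k,\bQ)=\inf\{J_k(q_k):\ q_k\in\cX_k,\ \bP^{q_k}=\bQ\}.
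\end{equation}
The next statement is the Gibbs formula in the form that we need.

\begin{proposition}[Gibbs Representation of the Penalized Risk]\label{prop-gibbs}
Under Assumptions~\ref{as-cost} and~\ref{as-loss}, each $J_k$ is well defined and bounded below. For all $\phi\in\cF$ and $s,t_0,t_1>0$, there are $C\in\bR$ and $g\in\cX$ such that
\begin{equation}\label{eq-gibbs}
s\,\Phi(\phi;q)-\sum_{k\in\bK}t_kJ_k(q_k)=C-\epsilon\sum_{k\in\bK}t_k\KL(q_k\|g_k),\qquad\forall q\in\cX.
\end{equation}
This function of $q$ is upper semicontinuous in norm, equals $C$ at $g$, and is at most $C-\frac{\epsilon}{2}\min\{t_0,t_1\}\|q-g\|^2$.
\end{proposition}

The computation is carried out in Appendix~\ref{app-gibbs}.

\section{A Completeness-Based Duality Argument}\label{sec-argument}

Strong duality asks for one pair of distributions that is bad for every detector, given that each detector has some pair that is bad for it. The quadratic decay in Proposition~\ref{prop-gibbs} is enough to exchange these quantifiers.

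\begin{lemma}[Common Point]\label{lem-common}
Let $\cX$ be a closed subset of a Banach space, let $a>0$, and let $\cG$ be a nonempty family of upper semicontinuous functions $\cX\to[-\infty,\infty)$. Suppose that:
\begin{enumerate}
\item\label{lem-peak} For each $G\in\cG$, there is $g\in\cX$ with $G(g)\ge0$ and $G(q)\le G(g)-a\|q-g\|^2$ for all $q\in\cX$.
\item\label{lem-mix} For all $G,G'\in\cG$ and $\theta\in(0,1)$, there is $G''\in\cG$ with $G''\le(1-\theta)G+\theta G'$.
\end{enumerate}
Then there is $q^\star\in\cX$ such that $G(q^\star)\ge0$ for every $G\in\cG$.
\end{lemma}

Condition~\ref{lem-mix} is convexity in the sense of Fan~\cite{fan}. The proof, in Appendix~\ref{app-common}, uses it twice. Equal weights give a Cauchy sequence of maximizers, in the manner of~\cite{kemperman,csiszar,topsoe}. Very unequal weights, as in the perturbation behind Danskin's theorem~\cite{danskin}, show that the limit serves every $G$.

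With $v$ the value of the problem at hand, we apply the lemma to the functions
\begin{equation}\label{eq-family}
G_{\phi,s,t}(q):=s\,\big(\Phi(\phi;q)-v\big)-\sum_{k\in\bK}t_k\big(J_k(q_k)-\rho_k\big),\qquad \phi\in\cF,\quad (s,t_0,t_1)\in T.
\end{equation}
For~\eqref{eq-soft}, the set $T$ is the single point $(1,\lambda_0,\lambda_1)$, and we put $\rho_k=0$. For~\eqref{eq-hard}, the usual Lagrangian would have $s=1$ and $t_k\ge0$, but its quadratic decay is lost as $t_k\to0$. We take $T=[1,\infty)^3$ instead. The decay is then uniform, and a common point is feasible because $t_k$ can be large, and least favorable because $s$ can be large.

\section{Conclusions and Discussions}\label{sec-conclusion}

Strong duality for SDRHT follows from the quadratic decay that the entropic term already provides. The least-favorable couplings arise as total variation limits of Gibbs couplings, so the topology of the sample space plays no role.

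The proof of Theorem~\ref{thm-main} uses only that the losses are measurable, nonnegative, convex in the decision, and exponentially integrable. It therefore applies to any finite number of hypotheses with such losses. It does depend on $\epsilon>0$, and says nothing about the Wasserstein case $\epsilon=0$.

\appendix
\section*{Appendix}

\section{Technical Analyses and Proofs}\label{app-proofs}

\subsection{Proof of Proposition~\ref{prop-gibbs}}\label{app-gibbs}

\begin{proof}
Fix $k$ and write $L:=L_k(\phi,\cdot)$. For $b>0$ and each atom $x$ of $\hP_k$, define
\[
Z_b(x):=\int e^{(bL(z)-c(x,z))/\epsilon}\,\diff\nu(z),\qquad
h_b(x,z):=\frac{e^{(bL(z)-c(x,z))/\epsilon}}{Z_b(x)},\qquad
C_b:=\epsilon\,\bE_{\hP_k}[\log Z_b].
\]
Since $\mathcal{K}_{x,\epsilon}\le n_k\bP_k^\epsilon$, the assumptions give $0<Z_b(x)<\infty$. Thus $C_b\in\bR$ and $h_b\in\cX_k$, while $L<\infty$ and $h_b>0$ almost everywhere. For $u\in\cX_k$, we have almost everywhere
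\begin{equation}\label{eq-pointwise}
u\,(c+\epsilon\log u)=\epsilon\,u\log(u/h_b)+b\,uL-\epsilon\,u\log Z_b.
\end{equation}
Each term on the right has an integrable negative part, because $u\log(u/h_b)\ge u-h_b$. Integrating gives
\begin{equation}\label{eq-J}
J_k(u)=\epsilon\KL(u\|h_b)+b\,\bE_{\bP^u}[L]-C_b\ \ge\ -C_b.
\end{equation}
Equating the right sides of~\eqref{eq-pointwise} for $b$ and $2b$, cancelling $b\,uL$, and integrating gives
\[
\epsilon\KL(u\|h_b)-C_b=\epsilon\KL(u\|h_{2b})+b\,\bE_{\bP^u}[L]-C_{2b}.
\]
Hence, if $\KL(u\|h_b)$ is finite, so is every term of~\eqref{eq-J}. If it is infinite, so is $J_k(u)$. In both cases,
\[
b\,\bE_{\bP^u}[L]-J_k(u)=C_b-\epsilon\KL(u\|h_b).
\]
Take $u=q_k$, $b=s/t_k$, and $g_k:=h_b$. Multiplying by $t_k$ and summing over $k$ yields~\eqref{eq-gibbs}.

The quadratic bound is now Pinsker's inequality. Finally, $\KL(u\|g_k)$ is the integral of $u\log(u/g_k)-u+g_k$, which is nonnegative and continuous in the value of $u$. Fatou's lemma, applied along almost everywhere convergent subsequences, shows that $\KL(\cdot\|g_k)$ is lower semicontinuous on $\cX_k$.
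\end{proof}

\subsection{Proof of Lemma~\ref{lem-common}}\label{app-common}

\begin{proof}
Subtracting the constant $\inf_{G\in\cG}\max G\ge0$ from every member preserves the hypotheses and strengthens the conclusion, so we may assume that it is zero. By~\ref{lem-peak}, there are then $G_j\in\cG$ and $g_j\in\cX$, for $j=1,2,\dots$, with
\begin{equation}\label{eq-peak}
G_j(q)\le j^{-2}-a\|q-g_j\|^2,\qquad\forall q\in\cX.
\end{equation}
By~\ref{lem-peak} and~\ref{lem-mix}, any combination of two members with positive weights is nonnegative at some point.

\textbf{Step 1 (the maximizers converge).} Given $i$ and $j$, choose $p$ with $G_i(p)+G_j(p)\ge0$. By~\eqref{eq-peak},
\[
\tfrac{a}{2}\|g_i-g_j\|^2\le a\|p-g_i\|^2+a\|p-g_j\|^2\le i^{-2}+j^{-2}.
\]
So $(g_j)$ is a Cauchy sequence and has a limit $q^\star\in\cX$.

\textbf{Step 2 (the limit is a common point).} Given $G\in\cG$, choose $p_j$ with $G(p_j)+j\,G_j(p_j)\ge0$. By~\eqref{eq-peak},
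\[
G(p_j)\ge aj\,\|p_j-g_j\|^2-1/j.
\]
Since $G$ is bounded above, $\|p_j-g_j\|\to0$, and so $p_j\to q^\star$. Upper semicontinuity and the same inequality give $G(q^\star)\ge\limsup_jG(p_j)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}

\begin{proof}
Let $v$ be the value of the problem considered. By~\eqref{eq-SJ} and Proposition~\ref{prop-gibbs}, for all $\phi\in\cF$ and $s,t_0,t_1>0$,
\begin{equation}\label{eq-transfer}
\sup_{\bP_0,\bP_1}\Big\{s\,\Phi(\phi;\bP_0,\bP_1)-\sum_{k\in\bK}t_k\Sink(\hP_k,\bP_k)\Big\}
=\max_{q\in\cX}\Big\{s\,\Phi(\phi;q)-\sum_{k\in\bK}t_kJ_k(q_k)\Big\}\in\bR.
\end{equation}
This gives $v<\infty$ in both parts. Also $v>-\infty$, because $\Phi\ge0$ and some feasible pair has finite discrepancies. At any feasible pair, the infimum of the objective over $\phi$ is at most $v$. It therefore suffices to find a feasible pair at which the objective is at least $v$ for every $\phi$.

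Let $\cG$ be the family~\eqref{eq-family}. In part~\ref{thm-hard} we take $T=[1,\infty)^3$. In part~\ref{thm-soft} we take $T=\{(1,\lambda_0,\lambda_1)\}$ and $\rho_0=\rho_1=0$.

\textbf{Step 1 (the lemma applies).} Every member of $\cG$ has a nonnegative maximum. In part~\ref{thm-soft}, this is~\eqref{eq-transfer} and the definition of $v$. In part~\ref{thm-hard}, restricting the supremum in~\eqref{eq-transfer} to $\mathbb{B}_0\times\mathbb{B}_1$ gives
\[
\max G_{\phi,s,t}\ge s\,\Big(\sup_{\bP_0\in\mathbb{B}_0,\,\bP_1\in\mathbb{B}_1}\Phi(\phi;\bP_0,\bP_1)-v\Big)\ge0.
\]
Proposition~\ref{prop-gibbs} then supplies upper semicontinuity and the first condition of Lemma~\ref{lem-common}, with $a=\epsilon/2$ in part~\ref{thm-hard} and $a=\epsilon\min\{\lambda_0,\lambda_1\}/2$ in part~\ref{thm-soft}.

For the second condition, take parameters $(\phi,s,t)$ and $(\phi',s',t')$ and $\theta\in(0,1)$, and set
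\[
(s'',t''):=(1-\theta)(s,t)+\theta(s',t')\in T,\qquad
\phi'':=\frac{(1-\theta)s\,\phi+\theta s'\phi'}{s''}\in\cF.
\]
Convexity of $\ell$ gives $s''\Phi(\phi'';q)\le(1-\theta)s\,\Phi(\phi;q)+\theta s'\Phi(\phi';q)$, and the other terms of~\eqref{eq-family} are linear in $(s,t)$. Hence $G_{\phi'',s'',t''}\le(1-\theta)G_{\phi,s,t}+\theta G_{\phi',s',t'}$.

\textbf{Step 2 (the common point is least favorable).} Lemma~\ref{lem-common} yields $q^\star\in\cX$ with
\begin{equation}\label{eq-final}
s\,\big(\Phi(\phi;q^\star)-v\big)-\sum_{k\in\bK}t_k\big(J_k(q_k^\star)-\rho_k\big)\ge0,\qquad\forall\phi\in\cF,\ (s,t)\in T.
\end{equation}
The left side is finite, and hence so are $J_k(q_k^\star)$ and $\Phi(\phi;q^\star)$. Put $\bP_k^\star:=\bP^{q_k^\star}$, so that $\Sink(\hP_k,\bP_k^\star)\le J_k(q_k^\star)$ by~\eqref{eq-SJ}.

In part~\ref{thm-hard}, letting $t_k\to\infty$ in~\eqref{eq-final} with the other parameters fixed gives $J_k(q_k^\star)\le\rho_k$, so $\bP_k^\star\in\mathbb{B}_k$. Letting $s\to\infty$ instead gives $\Phi(\phi;\bP_0^\star,\bP_1^\star)\ge v$ for every $\phi\in\cF$.

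In part~\ref{thm-soft}, inequality~\eqref{eq-final} directly gives $\Phi(\phi;\bP_0^\star,\bP_1^\star)-\sum_{k}\lambda_k\Sink(\hP_k,\bP_k^\star)\ge v$ for every $\phi\in\cF$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor-all}}\label{app-cor}

\begin{proof}
The bounded detectors form a convex class with bounded losses. Theorem~\ref{thm-main} applies to this class and gives a value $v$ and a least-favorable pair $(\bP_0^\star,\bP_1^\star)$. For an arbitrary detector $\phi$, let $\phi_m$ be its truncation to $[-m,m]$. Then $L_k(\phi_m,z)\le1+L_k(\phi,z)$, and $L_k(\phi_m,z)=L_k(\phi,z)$ once $m\ge|\phi(z)|$. By dominated convergence, $\Phi(\phi_m;\bP_0^\star,\bP_1^\star)\to\Phi(\phi;\bP_0^\star,\bP_1^\star)$ whenever the latter is finite. So the objective at this pair is at least $v$ for every detector. Enlarging the class cannot increase the inf-sup value, so this value is still $v$, and the same pair attains the dual maximum.
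\end{proof}

\end{document}
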